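# On the Price of Anytime Optimality in Computable Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner is anytime optimal if, after every history, its future mistakes are bounded by the Littlestone dimension $k$ of the current version space. Such learners need not be computable, even for recursively enumerable classes. We ask how much computational power is needed to be *approximately* anytime optimal on these classes, and show that every oracle is of one of three kinds. An oracle for the halting problem achieves $k$ mistakes. Any other oracle of PA degree achieves $(2+\epsilon)k+(1+o(1))\,\epsilon^{-1}\ln(1/\epsilon)$. This bound is tight, including the leading constant of the additive term, and $2k+o(k)$ is impossible. All remaining oracles, the empty one included, need and achieve $2^{\Theta(k)}$. The best approximation ratio of an oracle is therefore always $1$, $2$, or $\infty$. The lower bounds hold even for decidable classes that have a computable optimal online learner.

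## 1 Introduction

The Standard Optimal Algorithm of Littlestone (1988) does more than minimize the worst-case number of mistakes. After any history $S$, it errs at most $\mathrm{Ldim}(\mathcal H_S)$ more times, where $\mathcal H_S$ is the version space. Hasrati and Ben-David (2023) isolated this property and named it anytime optimality (a-optimality). They constructed a recursively enumerably representable (RER) class that has a computable optimal learner, but whose a-optimal learners all decide the halting problem. Their separation rests on a single extra mistake. This raises a quantitative question: *how close to anytime optimal can a learner be without solving the halting problem?*

Our main result answers this question for every oracle (Section 3.1). Say that an oracle attains the rate $f$ if, for every RER class of finite Littlestone dimension, it computes a learner that errs at most $f(\mathrm{Ldim}(\mathcal H_S))$ times after every history $S$. We show that every PA oracle attains $(2+\epsilon)k+b$ for some $b\sim\epsilon^{-1}\ln(1/\epsilon)$ (Section 4). Some PA oracles are low, so this takes much less than the halting problem. Conversely, an oracle that improves this $b$ by a constant factor, or that attains $2k+o(k)$, computes the halting problem (Section 5). For all oracles that are not PA, the best rates are exponential (Section 6).

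Earlier bounds for computable learners concern the empty history. The consistent-oracle algorithms of Assos et al. (2023) and Kozachinskiy and Steifer (2024) give every RER class of dimension $d$ a computable learner with $2^{O(d)}$ mistakes, and the latter paper proves exponential lower bounds in the consistent-oracle model. Section 6 builds directly on that paper and on an argument of Jockusch (1989). Delle Rose et al. (2025) study an effective Littlestone dimension, and Kalociński and Steifer (2025) ask how complex learners must be in the universal setting. We know of no earlier work on approximate anytime optimality. The intermediate regime, with its ratio of 2, is our main contribution.

A factor of 2 is familiar from deterministic prediction with expert advice (Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1996), where it is due to noise. Our samples are realizable, and the factor arises because the learner cannot tell when the enumeration of the class is complete. We borrow several tools from that literature. The upper bound uses weighted majority with a floor, in the spirit of the shifting-target algorithm of Littlestone and Warmuth. The lower bound uses a variant of the pathological liar game (Ellis et al., 2005; Cooper and Ellis, 2010), analyzed with binomial weights as in Spencer (1992). It is connected to the halting problem by the cardinality theorem of Kummer (1992).

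Section 2 collects the background, and Section 3 gives the definitions and the main theorem. Sections 4 to 6 prove it. The two adversary strategies needed in Section 5 are given in Appendix A.

## 2 General Background

This section fixes notation and states the results that we use from online learning (Section 2.1) and computability theory (Section 2.2).

### 2.1 Online Learning

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a hypothesis class. A *sample* $S$ is a finite sequence of pairs $(x,y)\in\mathcal X\times\{0,1\}$. Its *version space* $\mathcal H_S$ consists of the hypotheses in $\mathcal H$ consistent with $S$, and $S$ is *realizable* if $\mathcal H_S\ne\emptyset$.

A *learner* for $\mathcal H$ is a partial function $A$ with $A(S,x)\in\{0,1\}$ for every realizable $S$ and every $x$. We write $M_A(S)$ for its number of mistakes on $S$. Its *post-$S$ mistake bound* is
$$M_A^S(\mathcal H)=\sup\{M_A(U)-M_A(S): U\text{ is realizable and extends }S\}.$$

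The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of instances shattered by $\mathcal H$, with $\mathrm{Ldim}(\emptyset)=-1$. For nonempty $\mathcal H$ it is at most $\log_2|\mathcal H|$. The *Standard Optimal Learner* predicts a label that leaves a version space of largest dimension.

**Lemma 1 (Littlestone, 1988; Hasrati and Ben-David, 2023, Section 4.1).** *For every realizable $S$ and every learner $A$, we have $M_A^S(\mathcal H)\ge\mathrm{Ldim}(\mathcal H_S)$. Equality holds for the Standard Optimal Learner.*

**Theorem 2 (Kozachinskiy and Steifer, 2024, Theorem 1 and the remark following it).** *There are an integer $C$ and a prediction algorithm $B$ with the following property. Suppose that after each round $B$ is given access to a hypothesis consistent with all the examples it has seen. If these hypotheses form a class of Littlestone dimension at most $k$, then $B$ makes at most $C\cdot256^k$ mistakes.*

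### 2.2 Computability

Let $\{\varphi_e\}$ be the standard numbering of the partial computable functions, and let $K=\{e:\varphi_e(e)\downarrow\}$. A class $\mathcal H\subseteq\{0,1\}^{\mathbb N}$ is *RER* if $\mathcal H=\{\varphi_e:e\in I\}$ for some r.e. set $I$. It is *decidably representable (DR)* if its hypotheses have finite supports and one can decide whether a given finite set is such a support. Every DR class is RER.

Let $a(e)=\varphi_e(e)$ if this value is $0$ or $1$, and leave $a(e)$ undefined otherwise. An oracle $Z\subseteq\mathbb N$ is *PA* if it computes a total $\{0,1\}$-valued extension of $a$. Equivalently, $Z$ computes a member of every nonempty $\Pi^0_1$ subset of $\{0,1\}^{\mathbb N}$. The oracle $K$ is PA and $\emptyset$ is not. By the low basis theorem, some PA oracles do not compute $K$ (Jockusch and Soare, 1972; see Soare, 2016).

For $\mathbf e\in\mathbb N^N$, let $\#\mathbf e=|\{i:e_i\in K\}|$. We use the following theorem in its relativized form, applied to $K$.

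**Theorem 3 (cardinality theorem; Kummer, 1992).** *Fix $N\ge1$. Suppose that an algorithm with oracle $Z$, given any $\mathbf e\in\mathbb N^N$, enumerates a proper subset of $\{0,\dots,N\}$ that contains $\#\mathbf e$. Then $Z$ computes $K$.*

## 3 Setup and definitions

We define anytime rates and state the main theorem (Section 3.1), and then give a construction shared by all our lower bounds (Section 3.2).

### 3.1 Anytime rates

**Definition 4 (anytime rate).** A *rate* is a nondecreasing function $f:\mathbb N\to[0,\infty)$. A learner $A$ *has rate $f$* for $\mathcal H$ if $M_A^S(\mathcal H)\le f(\mathrm{Ldim}(\mathcal H_S))$ for every realizable $S$.

By Lemma 1, the a-optimal learners are those with rate $f(k)=k$.

**Definition 5 (attainable rate).** An oracle $Z$ *attains* $f$ if every RER class of finite Littlestone dimension has a partial $Z$-computable learner with rate $f$.

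The learner may depend on the class in any way. Call a class *easy* if it is DR, has finite Littlestone dimension $d$, and has a computable learner with at most $d$ mistakes. We say that $Z$ attains $f$ *on easy classes* if the requirement of Definition 5 holds for all easy classes.

**Theorem 6 (trichotomy of anytime rates).** *Let $Z$ be any oracle.*

1. *If $Z$ computes $K$, then $Z$ attains $f(k)=k$.*
2. *Suppose that $Z$ is PA and does not compute $K$. Let $b_Z(\epsilon)$ be the infimum of all $b$ such that $Z$ attains $(2+\epsilon)k+b$. Then*
$$b_Z(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}{\epsilon}\qquad\text{as }\epsilon\to0^+.$$
*Furthermore, every rate $f$ attained by $Z$ satisfies $\limsup_k f(k)/k>2$.*
3. *If $Z$ is not PA, then $Z$ attains a rate of order $512^k$, and every rate $f$ attained by $Z$ satisfies $f(k)\ge2^{k+1}-2$ for all $k$.*

*The lower bounds also hold for rates attained only on easy classes.*

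Part 1 is immediate. The relation $\mathrm{Ldim}(\mathcal H_S)\ge j$ is r.e. in $(S,j)$, so $K$ computes the Standard Optimal Learner. Part 2 follows from Theorems 9 and 13, and part 3 from Theorems 14 and 15.

### 3.2 Assembling an easy class from finite classes

**Lemma 7 (assembling finite classes).** *Let $Y$ be a finite set, and let the classes $\mathcal G_{\mathbf e}\subseteq\{0,1\}^Y$ be r.e. uniformly in $\mathbf e\in\mathbb N^N$. If $Z$ attains $f$ on easy classes, then there are learners $A_{\mathbf e}$ with rate $f$ for $\mathcal G_{\mathbf e}$ that are partial $Z$-computable uniformly in $\mathbf e$.*

**Proof.** Computably divide $\mathbb N$ into markers $u_{\mathbf e}$, copies $Y_{\mathbf e}$ of $Y$, private instances $v_{\mathbf e,h,s}$, and a set $V$ of size $|Y|+2$. Let $\mathcal H$ contain the characteristic functions of all subsets of $V$. Whenever $h$ first enters $\mathcal G_{\mathbf e}$, say at stage $s$, add the hypothesis whose support consists of $u_{\mathbf e}$, $v_{\mathbf e,h,s}$, and the copy of $h^{-1}(1)$ in $Y_{\mathbf e}$.

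The class is DR, because the support of an added hypothesis names the stage at which it is added. Its dimension is at least $|V|$. All supports have size at most $|V|$, so the learner that predicts $1$ only on instances already labeled $1$ errs at most $|V|$ times. Hence $\mathcal H$ is easy.

Let $A$ be a partial $Z$-computable learner with rate $f$ for $\mathcal H$. The learner $A_{\mathbf e}$ runs $A$ on $Y_{\mathbf e}$ after the initial example $(u_{\mathbf e},1)$. After a sample $S$, the version space of $A$ is a copy of $(\mathcal G_{\mathbf e})_S$ with one private instance per hypothesis. A private instance can occur only on the last level of a shattered tree. There it can be replaced by an instance of $Y_{\mathbf e}$ that separates the same two hypotheses. The two version spaces therefore have the same dimension. ∎

## 4 Anytime rates of PA oracles

In this section, we construct a learner that is good for all finite stages of an enumeration at once. We first solve a game (Section 4.1), and then let a PA oracle find the learner (Section 4.2).

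### 4.1 A chip game

In round $t=1,2,\dots$, an adversary chooses a coloring $c_t:\mathbb Z\to\{0,1\}$ of the *levels*, and the learner answers with a bit $p_t$. A chip on level $\ell$ then goes to level
$$\mu_t(\ell)=\ell-\mathbb 1[c_t(\ell)=p_t].$$
Each $\mu_t$ is nondecreasing. The learner wants every chip, wherever and whenever it is placed, to fall below level $0$ quickly.

**Lemma 8 (moving all chips down).** *For all small $\epsilon>0$, there are a number $b(\epsilon)=(1+o(1))\,\epsilon^{-1}\ln(1/\epsilon)$ and a strategy for the learner such that, for all $s,r,k\in\mathbb N$,*
$$\mu_{s+r}\circ\dots\circ\mu_{s+1}(k)\ge0\quad\Longrightarrow\quad r\le(2+\epsilon)k+b(\epsilon).$$

**Proof.** Set
$$L=\ln\frac1\epsilon,\qquad\alpha=\frac1{2+\epsilon},\qquad\eta=4\epsilon\alpha\Big(1-\frac1L\Big),\qquad\theta=\frac{\eta\epsilon}{4L},\qquad\kappa=\theta\alpha.$$
Since $\frac12-\alpha=\epsilon\alpha/2$ and $\cosh x\le e^{x^2/2}$,
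$$\tfrac12\big(e^{\eta\alpha}+e^{\eta(\alpha-1)}\big)\le e^{-\eta\epsilon\alpha/2+\eta^2/8}=e^{-2\kappa}.\tag{1}$$

*Guards.* We bound all chips from above by a sparse family of guards. Guard $i\in\mathbb N$ has the schedule $\nu_i(t)=i/\epsilon-\alpha t$. It moves like a chip, except that it never gets ahead of its schedule:
$$g_i(0)=\lceil\nu_i(0)\rceil,\qquad g_i(t)=\max\{\mu_t(g_i(t-1)),\lceil\nu_i(t)\rceil\}.$$
Its level $g_i$ is nonincreasing in $t$, and its delay $q_i=g_i-\nu_i$ is nonnegative.

Let $\Phi(q)=e^{\eta q}-\eta q$. One of the learner's two answers changes a delay $q$ to $q+\alpha$. The other changes it to $q+\alpha-1$, unless this number is negative, in which case the new delay is $q+\alpha<1$. On $[-1,1]$ we have $1\le\Phi\le1+\eta^2$, so this exception costs at most $\eta^2$. By (1) and $\eta\le2\epsilon$, the average new value of $\Phi$ over the two answers is at most
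$$e^{-2\kappa}e^{\eta q}-\eta q+\eta\big(\tfrac12-\alpha\big)+\eta^2\le e^{-2\kappa}\Phi(q)+5\epsilon^2.\tag{2}$$

*The strategy.* Call guard $i$ *active* while $g_i\ge0$ and $\nu_i\ge-\epsilon^{-2}$. The set of active guards only shrinks, and at all times
$$\sum_{i\text{ active}}e^{-\theta\nu_i}\le R:=\frac{e^{\theta/\epsilon^2}}{1-e^{-\theta/\epsilon}}=O(L/\epsilon).$$
In round $t$, the learner gives an answer that minimizes
$$W_t=\sum_{i\text{ active}}e^{-\theta\nu_i(t)}\,\Phi(q_i(t)).$$
Each factor $e^{-\theta\nu_i}$ grows by $e^\kappa$ per round, so (2) gives $W_{t+1}\le e^{-\kappa}W_t+5\epsilon^2e^\kappa R$. We also have $W_0\le2R$ and $\kappa=\Theta(\epsilon^2/L)$. Hence there is a $W=O(L^2/\epsilon)$, which we may take to be at least $1/\epsilon$, with $W_t\le W$ for all $t$.

*Exit times.* An active guard with $\nu_i\le0$ has $q_i\ge-\nu_i$. Since $\Phi(q)\ge e^{\eta q}/2$, it satisfies
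$$-\nu_i\le Q:=\frac{\ln(2W)}{\eta}=(1+o(1))\frac{L}{2\epsilon}.$$
For small $\epsilon$ we have $Q+1<\epsilon^{-2}$. Therefore $g_i<0$ from the first time at which $\nu_i<-Q$.

Given $s$ and $k$, choose $i$ with $k\le\nu_i(s)<k+1/\epsilon$. By monotonicity, a chip placed on level $k$ at time $s$ is never above guard $i$. If the chip is on a nonnegative level $r$ rounds later, then $\nu_i(s+r)\ge-Q$. This gives $r\le(2+\epsilon)(k+1/\epsilon+Q)$, as required. ∎

### 4.2 PA oracles attain every ratio above 2

**Theorem 9.** *For all small $\epsilon>0$, every PA oracle attains $f(k)=(2+\epsilon)k+b(\epsilon)$, and does so with total learners.*

**Proof.** Let $h_0,h_1,\dots$ be an effective enumeration of a nonempty RER class $\mathcal H$ of finite dimension. Let $\rho_n(S)$ be the largest depth of a tree with instances in $\{0,\dots,n\}$ that is shattered by $\{h_0,\dots,h_n\}_S$. Put $\rho_n(S)=-1$ if this class is empty. Then $\rho_n(S)$ is computable, nondecreasing in $n$, nonincreasing as $S$ grows, and at most $\mathrm{Ldim}(\mathcal H_S)$.

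Let $\mathcal P$ be the set of total learners $A$ such that
$$M_A(U)-M_A(S)\le f(\rho_n(S))\tag{3}$$
whenever $U$ extends $S$, all instances of $U$ are at most $n$, and $\rho_n(U)\ge0$. Taking $n$ large shows that every member of $\mathcal P$ has rate $f$ for $\mathcal H$. Each condition (3) involves finitely many values of $A$. It can be decided from them using the finite table of values $\lfloor f(j)\rfloor$ for $j\le\mathrm{Ldim}(\mathcal H)$. Hence $\mathcal P$ is a $\Pi^0_1$ class, and it remains to show that it is nonempty.

Given $(S,x)$, give a level $j\ge0$ the color $y$ if
$$\rho_n(S^\frown(x,y))=\rho_n(S)=j\quad\text{for some }n\ge x.$$
Give all remaining levels the color $0$. No level receives both colors. Indeed, if it did, let $n$ be the larger of the two witnesses. Then $\rho_n(S^\frown(x,y))\ge j$ for both labels $y$, so $\rho_n(S)\ge j+1$, a contradiction.

Define $A(S,x)$ to be the answer of the strategy of Lemma 8 to this coloring, where the previous rounds of the game are the rounds of $S$ in which $A$ erred. To verify (3), fix $n$ and $U$. Consider a round of $U$ that begins with $\rho_n=j$ and in which the prediction $p$ is wrong. If $\rho_n$ does not decrease in this round, then level $j$ has color $1-p$. In every case, therefore, the new value of $\rho_n$ is at most $\mu(j)$, where $\mu$ is the map of this round.

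By monotonicity, $\rho_n(U)$ is at most the level of a chip placed on level $\rho_n(S)$ after $S$. Since $\rho_n(U)\ge0$, Lemma 8 gives (3). ∎

## 5 Anytime rates without the halting problem

We now show that Theorem 9 is tight for every oracle that does not compute $K$. We reduce the problem to finding a finite object that we call a trap (Section 5.1), build traps from strategies in a second chip game (Section 5.2), and state the resulting lower bounds (Section 5.3).

### 5.1 Traps

Fix $T\ge1$. We call binary strings of length at most $T$ *nodes*, and those of length $T$ *leaves*. The domain is $Y=\{0,1\}^{<T}$. For a node $\tau$, let $S_\tau$ be the sample that lists the proper prefixes of $\tau$ in order, each labeled by the next bit of $\tau$.

**Definition 10 (trap).** Let $f$ be a rate, and let $\mathcal C_0\subseteq\dots\subseteq\mathcal C_N\subseteq\{0,1\}^Y$ with $N\ge1$. A node $\tau$ *refutes* $n$ if $S_\tau$ is $\mathcal C_n$-realizable and some prefix $\sigma$ of $\tau$ satisfies
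$$|\tau|-|\sigma|>f\big(\mathrm{Ldim}((\mathcal C_n)_{S_\sigma})\big).$$
The chain is an *$f$-trap* if every leaf has a prefix that refutes some $n$.

**Lemma 11 (traps encode the halting problem).** *If an $f$-trap exists and $Z$ attains $f$ on easy classes, then $Z$ computes $K$.*

**Proof.** Apply Lemma 7 to $\mathcal G_{\mathbf e}=\mathcal C_{\#\mathbf e}$. Given $\mathbf e$, start at the empty node and act as follows at each node $\tau$.

- If $\tau$ refutes some index, choose one such $n$, enumerate all indices except $n$, and stop.
- Otherwise, enumerate every $n$ for which $S_\tau$ is not $\mathcal C_n$-realizable. Then run $A_{\mathbf e}(S_\tau,\tau)$. If it outputs a bit $p$, append $1-p$ to $\tau$.

Suppose that the procedure stops at $\tau$ with the index $n$. The learner erred in every round of $S_\tau$ and has rate $f$ for $\mathcal C_{\#\mathbf e}$. Hence $n\ne\#\mathbf e$, and $\#\mathbf e$ is enumerated. The index $n$ is never enumerated, because all prefixes of $S_\tau$ are $\mathcal C_n$-realizable.

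Otherwise, the procedure is stuck at a node $\tau$ where $A_{\mathbf e}$ outputs no bit. Then $S_\tau$ is not $\mathcal C_{\#\mathbf e}$-realizable, so $\#\mathbf e$ has been enumerated. Some extension of $\tau$ refutes an index, so $S_\tau$ is $\mathcal C_N$-realizable and $N$ is never enumerated.

In both cases we enumerate a proper subset of $\{0,\dots,N\}$ containing $\#\mathbf e$, and Theorem 3 applies. ∎

### 5.2 Building traps from a sparse chip game

We want to turn a chip on level $k$ into a version space of dimension about $k$. The difficulty is that a shattered tree may use instances in any order, whereas a game presents them in a fixed one. We control the resulting loss by keeping the chips far apart.

The *sparse game* has parameters $(m,E,d)$ and lasts for $E$ *epochs* of $m$ rounds each.

- At the start of each epoch, the adversary may remove and create chips. Afterwards, the levels of the chips must lie in $\{0,\dots,d\}$ and differ pairwise by more than $m$.
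- In each round, the adversary colors each chip $0$ or $1$, and its opponent names a label $y$. Chips of color $y$ *stay*. The others *move* down one level.

A play is thus a leaf for $T=mE$. A chip is *alive* while it is present and on a nonnegative level. Given a rate $F$, a chip created on level $j$ is *late* if it is alive more than $F(j)$ rounds after its creation. A strategy of the adversary *beats $F$* on a play if, at some point, there is a late chip that the strategy will not remove unless it moves again.

**Lemma 12 (realizing a strategy).** *Fix a strategy of the adversary and a rate $f$, and let $D=\lceil E(1+\log_2(d+1))\rceil$. There is a chain of classes over $Y$ with the following properties.*

1. *Every play on which the strategy beats $j\mapsto f(j+D)$ has a refuting prefix.*
2. *Suppose that the strategy starts every epoch with chips on levels $0$ and $m+1$, and always colors them $0$. Then every play with more than $f(0)$ consecutive labels $0$ has a refuting prefix.*

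**Proof.** Throughout, $\sigma$ denotes a node whose length is a multiple of $m$, $u$ a string of length $m$, and $v$ a string of length less than $m$. For a non-leaf $\sigma$, let $N_\sigma$ be the set of occupied levels after the adversary's adjustments at $\sigma$. For $j\in N_\sigma$, let $c_{\sigma,j}(v)$ be the color of that chip at the node $\sigma v$. Let $\mathrm{mv}_{\sigma,j}(u)\le m$ be its number of moves between $\sigma$ and $\sigma u$.

*Layers.* We define sets $P(\sigma,k)$ of leaves extending $\sigma$. For a leaf $\pi$, let $P(\pi,k)$ be $\{\pi\}$ if $k\ge0$ and empty otherwise. For other $\sigma$, let
$$P(\sigma,k)=\bigcup_u\ \bigcup_{j\in N_\sigma,\ j\le k}P\big(\sigma u,\ j-\mathrm{mv}_{\sigma,j}(u)\big).$$
These sets increase with $k$ and are empty for $k<0$. Two facts follow by induction.

(a) If $\sigma'$ extends $\sigma$, the members of $P(\sigma,k)$ that extend $\sigma'$ form a set $P(\sigma',k')$ for some integer $k'$.

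(b) If the chip on level $k$ at $\sigma$ is still alive at the leaf $\pi$, then $\pi\in P(\sigma,k)$.

For a leaf $\pi$ extending a non-leaf $\sigma$, define its *layer* $\lambda_\sigma(\pi)\in N_\sigma\cup\{\infty\}$ as the least $k$ with $\pi\in P(\sigma,k)$.

*The chain.* For each leaf $\pi$, define
$$h_\pi(\sigma v)=\begin{cases}\text{the bit of $\pi$ following $\sigma v$}&\text{if $\pi$ extends $\sigma v$,}\\ c_{\sigma,\lambda_\sigma(\pi)}(v)&\text{if $\pi$ extends $\sigma$ but not $\sigma v$, and $\lambda_\sigma(\pi)<\infty$,}\\ 0&\text{otherwise.}\end{cases}$$
Then $h_\pi$ is consistent with $S_\tau$ iff $\pi$ extends $\tau$.

Order the leaves extending $\sigma$ recursively: first by $\lambda_\sigma$, then lexicographically by their next block $u$, and then by the order at $\sigma u$. By (a), this order restricts to the order at each $\sigma u$. Let $\mathcal C_n$ consist of the hypotheses of the first $n+1$ leaves in the order at the empty node. Identify leaves with their hypotheses. Each nonempty $P(\sigma,k)$ is an initial segment of the order at $\sigma$, so it equals $(\mathcal C_n)_{S_\sigma}$ for some $n$.

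*The dimension bound.* We claim that if $e$ epochs remain at $\sigma$ and $P(\sigma,k)\neq\emptyset$, then
$$\mathrm{Ldim}(P(\sigma,k))\le k+e\,(1+\log_2(d+1)).\tag{4}$$
For $e=0$ the class is a singleton. For $e>0$ we describe a learner with this mistake bound. Let the target be $\pi\in P(\sigma,k)$, and let $u$ be the block of $\pi$ following $\sigma$. The learner repeats labels it has already seen. It divides the other instances into three kinds.

- *Instances that do not extend $\sigma$.* By (a), $\lambda_\sigma(\pi)$ determines the layers of $\pi$ at all earlier epochs, and hence all these labels. Halving over its at most $d+1$ possible values makes at most $\log_2(d+1)$ mistakes.
- *Instances $\sigma v$.* The learner keeps a pointer $j\in N_\sigma$, initially the largest element that is at most $k$, and predicts $c_{\sigma,j}(v)$. After $m+1$ mistakes with one pointer, it passes to the next lower element. The pointer $j=\lambda_\sigma(\pi)$ causes at most $\mathrm{mv}_{\sigma,j}(u)\le m$ mistakes, so $j\ge\lambda_\sigma(\pi)$ always holds.
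- *Longer extensions of $\sigma$.* The learner predicts $0$. A mistake reveals $u$.

Once $u$ is revealed, the learner lowers the pointer one more time if the current pointer $j$ has caused more than $\mathrm{mv}_{\sigma,j}(u)$ mistakes. This preserves $j\ge\lambda_\sigma(\pi)$. For the resulting $j$, put $k'=j-\mathrm{mv}_{\sigma,j}(u)$. The gaps in $N_\sigma$ exceed $m$, so this expression is increasing in $j$. Hence $\pi\in P(\sigma u,k')$ and $k'\ge0$.

Each lowering follows at most $m+1$ mistakes and decreases the pointer by at least $m+1$. The mistakes of the second kind therefore number at most $(k-j)+\mathrm{mv}_{\sigma,j}(u)=k-k'$. The same count, made with the true $u$, applies if $u$ is never revealed. When it is revealed, the learner switches to an optimal learner for $P(\sigma u,k')$. In total it makes at most
$$\log_2(d+1)+(k-k')+1+\mathrm{Ldim}(P(\sigma u,k'))$$
mistakes. Now (4) follows from the induction hypothesis and Lemma 1.

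*Property 1.* Suppose that a chip created on level $k$ at $\sigma$ is late at $\tau$ and is kept until it moves again. Extend $\tau$ to a leaf by always naming the color of this chip. By (b), this leaf lies in $P(\sigma,k)$. Choose $n$ with $(\mathcal C_n)_{S_\sigma}=P(\sigma,k)$. Since $|\tau|-|\sigma|>f(k+D)$, inequality (4) shows that $\tau$ refutes $n$.

*Property 2.* Here $P(\sigma,0)=\{\sigma0\cdots0\}$, and $P(\sigma,m+1)$ contains $\sigma u0\cdots0$ for every $u$. By the definition of the order, the first leaf extending any node $\tau$ is then $\tau0\cdots0$. Let $\mathcal C_n$ be the first class containing this leaf. The version space $(\mathcal C_n)_{S_\tau}$ is a singleton, so any node $\tau0^r$ with $r>f(0)$ refutes $n$. ∎

### 5.3 Better rates compute the halting problem

**Theorem 13.** *Suppose that $Z$ attains $f$ on easy classes. Then $Z$ computes $K$ in each of the following cases.*

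1. *$f(j)=(2+\epsilon)j+(1-2\delta)\,\epsilon^{-1}\ln(1/\epsilon)$, where $\delta\in(0,\frac12)$ and $\epsilon>0$ is sufficiently small in terms of $\delta$.*
2. *$\limsup_j f(j)/j\le2$.*

**Proof.** Appendices A.3 and A.4 give strategies in the sparse game for which the chain of Lemma 12 is an $f$-trap. The result follows from Lemma 11. ∎

## 6 Anytime rates of the remaining oracles

In this section, we show that computable learners attain an exponential rate (Section 6.1), and that only PA oracles attain a subexponential one (Section 6.2).

### 6.1 A computable learner with an exponential rate

Theorem 2 bounds mistakes from the start of a run. To obtain a bound after every history, we interleave runs and restart them.

**Theorem 14.** *The empty oracle attains a rate of order $512^k$.*

**Proof.** Let $\mathcal H$ be RER with finite dimension, and let $N_j=C\cdot256^j$. The learner keeps copies $B_0,B_1,\dots$ of the algorithm of Theorem 2. While it has made exactly $i-1$ mistakes, it follows $B_j$, where $2^j$ is the largest power of $2$ dividing $i$.

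Only the copy being followed sees the round. That copy then receives the first enumerated hypothesis of $\mathcal H$ that is consistent with the entire history. The copy $B_j$ is restarted whenever its current run reaches $N_j+1$ mistakes. This learner is computable on realizable samples.

Let $\mathrm{Ldim}(\mathcal H_S)=k$. A run of $B_k$ that starts after $S$ receives only hypotheses from $\mathcal H_S$, so it is never restarted. Hence $B_k$ errs at most $2N_k+1$ times after $S$. It is responsible for one of every $2^{k+1}$ consecutive mistakes, so the learner errs at most $2^{k+1}(2N_k+2)$ times after $S$. ∎

### 6.2 Subexponential rates require a PA oracle

The next proof combines the counting adversary of Kozachinskiy and Steifer (2024) with the induction that Jockusch (1989) used for bounded diagonally noncomputable functions.

**Theorem 15.** *If $Z$ attains $f$ on easy classes and $f(k)<2^{k+1}-2$ for some $k$, then $Z$ is PA.*

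**Proof.** Let $N=2^{k+1}-2$. For $\mathbf e\in\mathbb N^N$, let $\mathcal G_{\mathbf e}\subseteq\{0,1\}^N$ contain the string $a(e_1)\cdots a(e_i)0\cdots0$ for each $i\in\{0,\dots,N\}$ such that these $i$ values are defined. This class has fewer than $2^{k+1}$ members, so its dimension is at most $k$.

Take learners $A_{\mathbf e}$ from Lemma 7. Let $p_i(\mathbf e)$ be the prediction of $A_{\mathbf e}$ on instance $i$ after the examples $(j,a(e_j))$ for $j<i$. These partial $Z$-computable functions have two properties:

- $p_i(\mathbf e)\in\{0,1\}$ whenever $a(e_1),\dots,a(e_{i-1})$ are defined;
- if all $N$ values are defined, then $p_i(\mathbf e)=a(e_i)$ for some $i$.

We show by induction on $N\ge1$ that the existence of such functions makes $Z$ PA. The function $p_1$ is total. If $p_1(\cdot,\mathbf e')$ extends $a$ for some $\mathbf e'\in\mathbb N^{N-1}$, we are done, and this is the case when $N=1$. Otherwise, given $\mathbf e'$, we can search with oracle $Z$ for an $e_1$ such that $a(e_1)$ is defined and differs from $p_1(e_1,\mathbf e')$. With this choice of $e_1$, the functions $\mathbf e'\mapsto p_{i+1}(e_1,\mathbf e')$ have both properties for $N-1$. ∎

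## 7 Conclusion and Future Work

We have classified oracles by how well they approximate anytime optimal online learning. The separation of Hasrati and Ben-David survives a doubling of the mistake bound: the halting problem is needed for every rate $2k+o(k)$. For each ratio above 2, with a suitable additive constant, a PA oracle is necessary and sufficient. It remains necessary for every subexponential rate.

We have not determined the base of the exponent in the third case, and our bounds place it between $2$ and $512$. In the second case, Theorem 13 shows that a small value of $f(0)$ forces a slope above 2. It would be interesting to find the exact tradeoff between these two quantities for rates that are not affine.

## Appendix A. Proof of Theorem 13

Both strategies use integers $m,w,k$ and a rate $F$ satisfying
$$m\text{ even},\qquad m\le w\le k/10,\qquad d=4k,\qquad E=\lceil8d/m\rceil,\qquad F(j)\le2j+w\ \text{ for all }j\le d.\tag{5}$$
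The *lag* of a chip is its number of stays minus its number of moves. As soon as some chip is late, the adversary keeps that chip for as long as it is alive and removes all others at the next epoch start. It therefore suffices to make a chip late.

### A.1 Exploiting a large lag

**Lemma 16 (a large lag suffices).** *Assume (5). Suppose that an epoch starts with at least $6d$ rounds remaining, and that a live chip $z$ has level at most $d-7w$ and lag at least $8w$. Then the adversary can beat $F$ on every continuation.*

**Proof.** Define the *surplus* of a chip as its number of stays minus the level $j$ on which it was created. This equals its lag minus its current level. Call a live chip *critical* if its surplus exceeds $w$.

A critical chip has stayed more than $j+w$ times and survives $j$ moves. If it is kept, it therefore becomes late, and it does so within $2d+w+1\le3d$ rounds of its creation. Once a chip is critical, the adversary keeps it and removes the others. We describe how to play until then, and assume for contradiction that no chip becomes critical.

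*Stage 1.* Remove all chips except $z$. If $z$ is on level $\ell$, create chips $z_1$ and $z_2$ on levels $\ell+2w$ and $\ell+7w$. Color $z$ with $0$ and the other two with $1$. At each later epoch start at which $z$ is alive and $z_1$ is less than $2w$ above it, replace $z_1$ and $z_2$ by new chips in the same way.

A replacement happens only if the lag of $z$ has increased since the previous creation. So at every creation $z$ has lag at least $8w$. Its surplus is then at least $8w-\ell$, where $\ell$ is its level at that time. Since it never becomes critical, it stays at most $\ell-7w$ more times before dying. The chip $z_1$ moves only when $z$ stays, so $z_1$ remains on a level of at least $9w$.

The chip $z$ dies within $3d$ rounds. It has then moved $\ell+1$ times since the last creation, so $z_1$ and $z_2$ have surpluses $1-2w$ and $1-7w$.

*Stage 2.* From then on, color $z_1$ with $0$ and $z_2$ with $1$. The chip $z_1$ stays fewer than $3w$ times before dying, so $z_2$ remains more than $2w$ above it. Also, $z_1$ moves more than $9w$ times before dying, and $z_2$ stays in each of these rounds. When $z_1$ dies, $z_2$ is therefore alive with surplus greater than $2w$. It is critical, a contradiction.

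At every epoch start, the chips are at least $2w>m$ apart and on levels at most $d$. All of them are created within $3d$ rounds, so one is late within $6d$ rounds. ∎

### A.2 Tracks

Both strategies open with a phase of at most $3k$ rounds in which the chips run on *tracks*. A track has an integer *origin* $s\in[k,3k]$, and distinct origins differ by at least $10w$. Each track receives a chip at time $0$. A chip created on the track at time $t$ is placed on level $s-t/2$. At any later time $t'$, its level is $s-t'/2+\mathrm{lag}/2$. Some tracks are declared *renewable*.

At each epoch start in this phase, the adversary proceeds as follows.

1. It removes dead chips.
2. If some chip has lag at least $8w$, it switches to the strategy of Lemma 16. The hypotheses of that lemma hold by (5).
3. Otherwise, it removes every chip with lag at most $-8w$. If the track is renewable, it creates a new chip on it.

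The remaining lags lie in $(-8w,8w)$, so the chips are more than $2w$ apart and the position is legal. Within an epoch, the lags remain in $(-9w,9w)$. We use renewable tracks only while $s-t/2\ge k/2\ge5w$, so their chips never die.

The *score* of a renewable track is the sum of the lags of all the chips it has carried, where a removed chip contributes its final lag. These final lags are negative. Hence, as long as the adversary has not switched,
$$\text{every score is less than }9w.\tag{6}$$

### A.3 The additive term

Let $f$ be as in case 1 of Theorem 13. All asymptotics are for fixed $\delta$ and $\epsilon\to0$. Set
$$L=\ln\frac1\epsilon,\quad b=\frac{(1-\delta)L}{\epsilon},\quad F(j)=(2+\epsilon)j+b,\quad k=\Big\lceil\frac b\epsilon\Big\rceil,\quad m=w=2\Big\lceil\frac{L^3}{\epsilon}\Big\rceil.$$
Then (5) holds for small $\epsilon$. The loss in Lemma 12 is $D=O(kL/m)=O(1/(\epsilon L))$, so $f(j+D)\le F(j)$ for all $j$. It thus suffices to beat $F$ on every play.

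*The tracks.* The opening phase lasts $3k$ rounds and uses two kinds of tracks.

- There are $n=\lfloor1/(\epsilon L^3)\rfloor$ *main* tracks, which are not renewable. Their origins are $k_i=k+10wi=(1+o(1))k$ for $1\le i\le n$.
- There are $J=\lceil\log_2(3k)\rceil$ renewable tracks. Their origins are $2k+10wj$ for $1\le j\le J$, and their scores are denoted by $y_j$. Their purpose is to absorb rounding errors.

*The potential.* The chip on main track $i$ is late if it is alive at time $T_i=\lfloor F(k_i)\rfloor+1\le3k$. Let $\mathrm{Bin}(r)$ be the number of heads in $r$ fair coin tosses. If the chip is present at time $t\le T_i$ on level $\ell$, put
$$\psi_i(t)=\mathbb E\max\{0,\ \ell-\mathrm{Bin}(T_i-t)\}.$$
Otherwise, put $\psi_i(t)=0$. Define
$$\Psi=\sum_{i=1}^n\psi_i+\sum_{j=1}^J2^{-j}y_j.$$

*The coloring.* Conditioning on the first toss shows that, in each round, $\psi_i$ increases by some $a_i\in[0,\frac12]$ if its chip stays and decreases by the same $a_i$ if it moves. Choose signs greedily so that $|\sum_i\pm a_i|\le\frac12$. Continue greedily with the numbers $2^{-1},\dots,2^{-J}$, so that the full signed sum has absolute value at most $2^{-J}$. Color the chips according to these signs. Whichever label is named, $\Psi$ changes by at most $2^{-J}$. Over the whole phase, these changes total at most $1$.

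*Removals.* Renewals do not change the scores, and removing a dead chip does not change $\Psi$. Suppose that a main chip is removed at time $t\le T_i$ with lag at most $-8w$. Since $2k_i\le T_i$, its level is at most $(T_i-t)/2-4w$. By Hoeffding's inequality,
$$\psi_i(t)\le d\,e^{-32w^2/(3k)}=e^{-\Omega(L^5)}.$$
All removals together therefore cost at most $1$.

*The initial value.* Uniformly in $i$, we have
$$T_i=(2+o(1))\,b/\epsilon\qquad\text{and}\qquad T_i/2-k_i+1/\epsilon=(1+o(1))\,b.$$
We use the standard estimate $\Pr[\mathrm{Bin}(r)\le r/2-x]=e^{-(2+o(1))x^2/r}$, valid when $x/\sqrt r\to\infty$ and $x/r\to0$. It gives
$$\psi_i(0)\ge\epsilon^{-1}\Pr[\mathrm{Bin}(T_i)\le k_i-1/\epsilon]=\epsilon^{-1}e^{-(1+o(1))\epsilon b}=\epsilon^{-\delta+o(1)}.$$
Hence $\Psi(0)\ge\epsilon^{-1-\delta+o(1)}$.

*Conclusion.* Suppose that the phase ends with no switch and no late chip. Then every $\psi_i$ is $0$ from time $T_i$ on, and (6) gives
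$$\epsilon^{-1-\delta+o(1)}-2\le\Psi(3k)<9w=\epsilon^{-1+o(1)}.$$
This is false for small $\epsilon$. The strategy therefore beats $F$ on every play, and Lemma 12 yields an $f$-trap. ∎

### A.4 The slope 2 is not attained

Let $\limsup_j f(j)/j\le2$, and put $r=\lfloor f(0)\rfloor+1$. For a large even $m$, set $w=5m$ and $k=5r2^rw$, with $d$ and $E$ as in (5). Let $D$ be the loss in Lemma 12 for the parameters $(m,E,d+2m+2)$, and let
$$F(j)=f(j+2m+2+D).$$
As $m\to\infty$, the number $E$ is constant, $d=O(m)$, and $D=O(\log m)$. Hence $F(j)\le2j+4m+o(m)$ uniformly for $j\le d$, and (5) holds for large $m$.

We first beat $F$ on every play that does not contain $r$ consecutive labels $0$. The opening phase lasts $k$ rounds and uses $2^r$ renewable tracks, with origins $k+10wi$ for $1\le i\le2^r$. Divide the phase into blocks of $r$ rounds. Within a block, the adversary follows the gambler's doubling strategy. In its $i$-th round, if all earlier labels of the block were $0$, it gives the color $1$ to $2^{r-1}+2^{i-1}$ chips. Otherwise, it gives the color $1$ to exactly half of them.

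If the first label $1$ of a block occurs in its $i$-th round, the block changes the sum of the scores by
$$-(2+4+\dots+2^{i-1})+2^i=2.$$
So if every block contains a $1$ and the phase runs to its end, the scores sum to $2k/r=10w\cdot2^r$. This contradicts (6). On such a play the adversary therefore switches or obtains a late chip, and in either case it beats $F$.

Now raise all chips of this strategy by $2m+2$ levels. In every epoch, add two new chips on levels $0$ and $m+1$, color them $0$, and remove them when the epoch ends. This is a legal strategy for the parameters $(m,E,d+2m+2)$. By the choice of $F$, it beats $j\mapsto f(j+D)$ on every play without $r$ consecutive labels $0$. These plays have refuting prefixes by property 1 of Lemma 12, and all other plays have them by property 2. The resulting chain is an $f$-trap. ∎
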